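# Exact optimal bandwidths on compact symmetric spaces and the critical Riesz exponent of the projective spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel density estimator for circular data need not have a bandwidth that minimises its mean integrated squared error. We determine the compact symmetric spaces on which the Parzen–Rosenblatt type estimator, built from the geodesic distance, has such a bandwidth for every non-uniform square integrable density and every sample size. We consider nonincreasing kernels that vary at the origin like $1-t^p$, with $p>0$, or logarithmically, which is the case $p=0$. The property holds exactly on the round spheres for $p<1$, on the real projective plane for $p\le 1/2$, and on the flat two-dimensional tori, $SO(3)$ and the complex projective plane for $p=0$. For spheres with $p=1$, a second-order condition on the kernel is assumed. The main step is to find, on every projective space, the exact exponent at which the uniform distribution ceases to minimise the geodesic Riesz energy. This solves a problem of Bilyk, Matzke and Nathe.

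**Keywords:** Parzen–Rosenblatt type density estimator; exact optimal bandwidth; directional data; symmetric spaces; geodesic Riesz energy.

**AMS Subject Classification (2020):** 62G07, 62H11, 31C12, 33C45, 53C35.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations on a compact connected Riemannian manifold $M$ of dimension $d$. We assume throughout that $M$ is homogeneous, that is, its isometries act transitively. This covers the usual sample spaces for angles, directions, axes, rotations and planar shapes. We write $\rho$ for the geodesic distance, $D$ for the diameter and $\sigma$ for the uniform distribution. The Parzen–Rosenblatt type estimator of the density $f$ of the observations with respect to $\sigma$ is

$$\hat f_n(x;h)=\frac1n\sum_{i=1}^nK_h(x,X_i),\qquad K_h(x,y)=\frac{K(\rho(x,y)/h)}{\int_MK(\rho(x,z)/h)\,d\sigma(z)},\tag{1}$$

where $K$ is a kernel and $h>0$ is the bandwidth. By homogeneity the denominator does not depend on $x$. On the circle this is the estimator of Tenreiro (2022, 2023), and a related estimator on manifolds was studied by Pelletier (2005). An exact optimal bandwidth is a minimiser over $]0,+\infty[$ of

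$$\mathrm{MISE}(f;h,n)=\mathrm E\int_M\{\hat f_n(x;h)-f(x)\}^2d\sigma(x).$$

On the real line, under mild conditions on the kernel, a minimiser exists for every square integrable density and every $n$ (Chacón et al., 2007). Tenreiro (2023) observed that on the circle every finite bandwidth may do worse than ignoring the data and reporting the uniform density. For non-uniform densities he proved existence for large $n$, and he gave a sufficient condition on $K$ and $f$ for existence for all $n$. We ask which sample spaces and kernels have the property enjoyed by the real line:

**(E)** *An exact optimal bandwidth exists for every non-uniform density $f\in L_2(\sigma)$ and every $n\in\mathbb N$.*

Our first step is to relate (E) to the geometry of $M$. For $t>0$ put

$$\psi_p(t)=\frac{1-t^p}{p}\quad(p\neq0),\qquad\psi_0(t)=-\log t,$$

and, for $p>-d$, define the geodesic Riesz energy of a signed measure $\nu$ by

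$$\mathcal E_p(\nu)=\int_M\int_M\psi_p(\rho(x,y))\,d\nu(x)\,d\nu(y).$$

We identify a function $u$ with the measure $u\,d\sigma$. We call $\mathcal E_p$ *positive* if $\mathcal E_p(u)>0$ for all nonzero $u\in L_2(\sigma)$ with mean zero, and *nonnegative* if $\mathcal E_p(u)\ge0$ for all such $u$. Neither property changes when the metric is rescaled. For a kernel that varies like $\psi_p$ at the origin, we show that positivity is sufficient for (E) and nonnegativity is necessary.

The sign of $\mathcal E_p$ has been studied in other contexts. For $p>0$, nonnegativity means that $\rho^p$ is of negative type. On spheres it holds exactly for $p\le1$ (see Bilyk and Dai, 2019). For $p=1$ and $d\geq2$ it forces $M$ to be simply connected (Hjorth et al., 2002; Venet, 2016), and among compact symmetric spaces it holds only on round spheres (Kokkendorff, 2007). On flat tori with $d\ge2$ it fails for every $p>0$ (Zhou, 2026).

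For projective spaces, Bilyk, Matzke and Nathe (2024) proved positivity in a range of exponents and posed the exact transition value as an open problem. The question is also raised by Bilyk and Grabner (2024). Our second result solves this problem for all projective spaces.

Our third result is the classification of the compact symmetric spaces and regular kernels that satisfy (E). The logarithmic case $p=0$ turns out to be decisive. It is the only one that works for pairs of angles, for rotations of three-dimensional space and for shapes of planar quadrilaterals. In dimension five or more, no regular kernel works on a compact symmetric space other than the sphere.

Section 2 gives the exact MISE and the energy criterion. Section 3 deals with the projective spaces and Section 4 with the classification. Section 5 draws some conclusions, and the proofs are collected in Section 6.

## 2. Exact MISE and an energy criterion

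We call $K$ a *regular kernel of index* $p\ge0$ if it satisfies the following two assumptions.

**(A.1)** $K:\,]0,+\infty[\,\to[0,+\infty[$ is nonincreasing, and $0<\int_0^\infty\{K(t)+K(t)^2\}t^{d-1}dt<\infty$.

**(A.2)** There are numbers $a_h>0$ such that, as $h\to+\infty$, we have $a_h\to0$ and

$$\frac{K(t/h)}{K(1/h)}=1+a_h\{\psi_p(t)+r_h(t)\},\qquad\|r_h\|_*^2:=\int_0^Dr_h(t)^2t^{d-1}dt\to0 .$$

In a borderline case we also use the following condition.

**(A.3)** $\|r_h\|_*=O(a_h)$.

If $K(t)=K(0+)-ct^p+o(t^p)$ as $t\to0$, with $c,p>0$, then (A.2) holds. If the remainder is $O(t^{2p})$, so does (A.3). Thus the Gaussian and parabolic kernels have index 2, and the triangular and Laplace kernels have index 1. Examples of index 0 are $\log(1/t)I(t\le1)$ and the bounded kernel $\{1-1/\log(e/t)\}I(t\le1)$.

Denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L_2(\sigma)$. Let $T_h$ be the integral operator with kernel $K_h-1$, and let $V(h)=\|K_h(x,\cdot)-1\|^2$, which does not depend on $x$. For $f=1+u$ we have $\mathrm E\hat f_n=1+T_hu$. The integrated variance is therefore $\{V(h)-\|T_hu\|^2\}/n$, and the integrated squared bias is $\|T_hu-u\|^2$. Adding them gives

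$$\mathrm{MISE}(f;h,n)=\|u\|^2+n^{-1}V(h)+(1-n^{-1})\|T_hu\|^2-2\langle T_hu,u\rangle.\tag{2}$$

The first term is the error made by reporting the uniform density.

**Theorem 1.** *Let $K$ be a regular kernel of index $p$.*

*(a) If $f\in L_2(\sigma)$ is a density with $\mathcal E_p(f-1)>0$, an exact optimal bandwidth exists for every $n$. In particular, (E) holds if $\mathcal E_p$ is positive.*

*(b) Suppose that $\mathcal E_p$ is not nonnegative, or that it is not positive and (A.3) holds. Then for every $N$ there is a smooth, positive, non-uniform density that has no exact optimal bandwidth for any $n\le N$.*

Part (a) carries Theorem 5 of Tenreiro (2023), and its proof, over to $M$ and to the index 0. Part (b) is its converse. Under (A.3), property (E) is therefore equivalent to the positivity of $\mathcal E_p$.

## 3. The critical exponent of the projective spaces

Let $M$ be a real, complex or quaternionic projective space, with $m\ge2$, or the octonionic projective plane, with its standard metric. If $M$ is scaled so that $D=\pi/2$, the variable $t=\cos^2\rho(x,\cdot)$ has density proportional to $t^\beta(1-t)^\alpha$ under $\sigma$. The parameters are listed in Table 1. We define

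$$p_*=1-\alpha+\beta .$$

| $M$ | $d$ | $\alpha$ | $\beta$ | $p_*$ | Previously known range |
|---|---|---|---|---|---|
| $\mathbb{RP}^m$ | $m$ | $m/2-1$ | $-1/2$ | $(3-m)/2$ | $p\le2-m$ |
| $\mathbb{CP}^m$ | $2m$ | $m-1$ | $0$ | $2-m$ | $p\le3-2m$ |
| $\mathbb{HP}^m$ | $4m$ | $2m-1$ | $1$ | $3-2m$ | $p\le5-4m$ |
| $\mathbb{OP}^2$ | $16$ | $7$ | $3$ | $-3$ | $p\le-7$ |

TABLE 1. *The critical exponents, and the range of $p>-d$ for which positivity was proved by Bilyk, Matzke and Nathe (2024, Theorem 1.3), who write $s=-p$.*

**Theorem 2.** *Let $M$ be one of the spaces in Table 1.*

*(a) If $-d<p\le p_*$, then $\mathcal E_p$ is positive, and $\sigma$ is the unique minimiser of $\mathcal E_p$ among Borel probability measures.*

*(b) If $p>p_*$, then $\mathcal E_p$ is not nonnegative, and $\sigma$ is not a minimiser.*

This proves the conjecture, made for real projective spaces in Remark 1.1 of Bilyk, Matzke and Nathe (2024), that a single value separates the two regimes. Numerical experiments reported there suggested that this value is at least $0.59$ for $\mathbb{RP}^2$ and at least $0.125$ for $\mathbb{RP}^3$. The true values are $1/2$ and $0$. The discrepancy is explained by the proof. All the relevant eigenvalues are strictly positive at $p_*$, so any finite number of them remain positive slightly beyond it.

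## 4. Spaces on which an optimal bandwidth always exists

We begin with an obstruction that applies to every homogeneous space and every index.

**Theorem 3.** *Let $d\ge4$. Suppose that $\mathcal E_0$ is nonnegative, which is the case if (E) holds for some regular kernel. Then $\pi_k(M)=0$ for $1\le k\le d-3$. In particular $M$ is simply connected, and it is a homotopy sphere if $d\ge5$.*

For symmetric spaces we obtain the full list.

**Theorem 4.** *Let $M$ be a compact connected Riemannian symmetric space and let $K$ be a regular kernel of index $p\geq0$. If $M$ is a round sphere and $p=1$, assume also (A.3). Then (E) holds if and only if, up to scaling, one of the following occurs:*

*(i) $M$ is a round sphere $S^d$, $d\ge1$, and $p<1$;*

*(ii) $M=\mathbb{RP}^2$ and $p\le1/2$;*

*(iii) $M$ is a flat two-dimensional torus, $\mathbb{RP}^3=SO(3)$ or $\mathbb{CP}^2$, and $p=0$.*

*In every other case the conclusion of Theorem 1(b) holds.*

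The spaces $\mathbb{RP}^3$ and $\mathbb{CP}^2$ show that neither dimension bound in Theorem 3 can be lowered. We prove all cases of Theorem 4, but claim no novelty for the sign of the energy on spheres and two-dimensional tori. For the latter, see Zhou (2026) when $p>0$, and the subharmonic kernels of Damelin and Nathe (2024) when $p=0$.

Some regularity of $K$ at the origin is needed for any such classification, as the following artificial kernel shows.

**Proposition 1.** *The kernel $K(t)=\sum_{j\ge1}2^{-j^2}I(t\le2^{-j^2})$ satisfies (A.1), and (E) holds for it on every $M$.*

## 5. Conclusions

For regular kernels, the existence of an exact optimal bandwidth for all non-uniform densities and all sample sizes is governed by the sign of a geodesic Riesz energy. With the Gaussian, parabolic, triangular and Laplace kernels it fails on every compact symmetric space, so the phenomenon seen on the circle is general. A sharper peak restores existence on spheres and, among the other compact symmetric spaces, only on $\mathbb{RP}^2$, $SO(3)$, $\mathbb{CP}^2$ and the flat two-dimensional tori.

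These results concern existence, and do not compare the efficiency of kernels. We have not classified the homogeneous spaces that are not symmetric and are not excluded by Theorem 3. We have also not determined the negative critical exponents of symmetric spaces of higher rank.

## 6. Proofs

We write $c$ and $C$ for positive constants that may change from line to line. The law of $\rho(x,\cdot)$ under $\sigma$ has support $[0,D]$ and a density bounded by $Ct^{d-1}$. Also $\sigma(B(x,r))\ge cr^d$ for $r\le D$.

**Proof of Theorem 1:** Dilations act continuously on $L_2(t^{d-1}dt)$, so $V$ and the MISE are continuous in $h$. For $u$ with mean zero, the inequalities of Jensen and Cauchy–Schwarz give

$$\|T_hu\|\le\|u\|,\qquad\|T_hu\|^2\le V(h)\|u\|^2.$$

For small $h$, (A.1) gives $\int K(\rho/h)d\sigma\le Ch^d$ and $\int K(\rho/h)^2d\sigma\ge ch^d$. Hence $V(h)$ and the MISE tend to $+\infty$ as $h\to0$.

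Let a bar denote the mean of a function of $\rho(x,\cdot)$. By (A.2),

$$K_h-1=\tilde a_h\{\psi_p(\rho)-\bar\psi_p+r_h(\rho)-\bar r_h\},\qquad\tilde a_h/a_h\to1 .$$

Therefore, as $h\to+\infty$,

$$V(h)=a_h^2\{c+o(1)\},\qquad\langle T_hu,u\rangle=\tilde a_h\{\mathcal E_p(u)+O(\|r_h\|_*)\}.\tag{3}$$

By (2), the MISE tends to $\|u\|^2$. If $\mathcal E_p(u)>0$, it is smaller than $\|u\|^2$ for large $h$, and so it attains its infimum. This proves (a).

For (b), if $\mathcal E_p$ is not nonnegative, its continuity on $L_2(\sigma)$ provides a smooth $u$ with mean zero and $\mathcal E_p(u)<0$. If it is nonnegative but not positive, its null vectors of mean zero form a nonzero closed subspace that is invariant under isometries. Averaging over the isometry group against a smooth approximate identity then gives a smooth null vector $u\neq0$. In either case (3), together with (A.3) in the second case, shows that $\langle T_hu,u\rangle\le CV(h)$ for large $h$.

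Next, $V$ has no zero. Otherwise $K$ would be constant near the origin, contrary to (A.2). Since $V$ is continuous and tends to infinity at $0$, we get $\langle T_hu,u\rangle\le CV(h)$ for all $h>0$. For $f=1+\varepsilon u$, formula (2) gives

$$\mathrm{MISE}(f;h,n)-\varepsilon^2\|u\|^2\ge V(h)(n^{-1}-2C\varepsilon^2).$$

For small $\varepsilon$, the function $f$ is a positive density, and the right-hand side is positive for all $h>0$ and $n\le N$. The left-hand side tends to zero as $h\to+\infty$, so the infimum is not attained. ■

**Proof of Proposition 1:** Assumption (A.1) is clear, so the MISE is continuous and tends to infinity at $0$. As $0<K(0+)<\infty$, it tends to $\|u\|^2$ at infinity, where $u=f-1\ne0$. Ball averages of $u$ converge to $u$ in $L_2(\sigma)$, so we can fix $\delta>0$ with $\iint I(\rho(x,y)\le\delta)u(x)u(y)\,d\sigma d\sigma>0$.

Put $b_j=2^{-j^2}$ and $h=\delta/b_j$. Uniformly on $]0,D]$, as $j\to\infty$,

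$$K(t/h)=\sum_{i<j}b_i+b_j\{I(t\le\delta)+o(1)\}.$$

Thus $V(h)=O(b_j^2)$ and $\langle T_hu,u\rangle\ge cb_j$ for large $j$. By (2), the MISE takes a value below $\|u\|^2$. ■

We now prepare the proof of Theorem 2. Take $D=\pi/2$ and write $t=\cos^2\varphi$, with $0<\varphi<\pi/2$. The space $L_2(\sigma)$ is the orthogonal sum of the eigenspaces $H_0,H_1,\dots$ of the Laplacian, where $H_0$ consists of the constants. By the Funk–Hecke formula, the operator with kernel $\psi_p(\rho)$ acts on $H_k$ as multiplication by a positive multiple of

$$c_k=\int_0^1\psi_p(\varphi)P_k^{(\alpha,\beta)}(2t-1)\,t^\beta(1-t)^\alpha dt,$$

where $P_k^{(\alpha,\beta)}$ is the Jacobi polynomial (see Bilyk, Matzke and Nathe, 2024, Section 2).

Rodrigues' formula reads

$$t^{\beta'}(1-t)^{\alpha'}P_l^{(\alpha',\beta')}(2t-1)=\frac{(-1)^l}{l!}\frac{d^l}{dt^l}\{t^{\beta'+l}(1-t)^{\alpha'+l}\}.$$

For $\alpha',\beta'>-1$ and $s>-\beta'-1$, integration by parts gives

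$$\int_0^1t^{s+\beta'}(1-t)^{\alpha'}P_l^{(\alpha',\beta')}(2t-1)\,dt=\binom sl\frac{\Gamma(s+\beta'+1)\Gamma(\alpha'+l+1)}{\Gamma(s+\alpha'+\beta'+l+2)}.\tag{4}$$

Put

$$q=1-p,\qquad\gamma=\alpha-\beta,\qquad\lambda=\beta+\tfrac12,\qquad g(t)=\varphi^{-q}(1-t)^{-1/2}.$$

Then $p\le p_*$ means $q\ge\gamma$, and $d\psi_p(\varphi)/dt=g(t)/(2\sqrt t)$. For $k\ge1$ and $l=k-1$, a single integration by parts gives

$$2k\,c_k=\int_0^1t^{-1/2}g(t)\,P_l^{(\alpha+1,\beta+1)}(2t-1)\,t^{\beta+1}(1-t)^{\alpha+1}dt.\tag{5}$$

The boundary terms vanish because $p>-d=-2\alpha-2$.

Since $\varphi=\pi/2-\arcsin\sqrt t$, for $q\ge0$ we have an expansion $g(t)=\sum_ig_it^i$ on $[0,1[$ with $g_i\ge0$ and $g_0>0$. Here $i$ runs over $0,\frac12,1,\frac32,\dots$. Define

$$F(t)=\sum_i\frac{\Gamma(i+\lambda+1)}{\Gamma(i+1)}\,g_it^i,\qquad W(t)=(1-t)^{\lambda+(\gamma+1)/2}F(t).$$

We will write $c_k$ as the integral of $W$ against an oscillating function whose arches decrease. The condition $p\le p_*$ enters through the next lemma.

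**Lemma 1.** *For the spaces in Table 1, if $q\ge\gamma$, then $W$ is positive and nondecreasing on $]0,1[$.*

**Proof:** Positivity is clear. For monotonicity we distinguish three cases.

*Case 1: $M$ is a real projective space.* Here $\lambda=0$, so $W=\varphi^{\gamma-q}(\sin\varphi/\varphi)^\gamma$. This decreases in $\varphi$ and hence increases in $t$.

*Case 2: $q\ge2$.* Put $b=(q+1)/2$. Differentiating $(1-t)^bg(t)=(\sin\varphi/\varphi)^q$ and using the partial fraction expansion of the cotangent, we get

$$(1-t)g'-bg=\frac{q\,\varphi^{-1-q}(1-\varphi\cot\varphi)}{2\sqrt t}=\frac q{\sqrt t}\,\varphi^{2-q}\sum_{j\ge1}\frac1{\varphi(j^2\pi^2-\varphi^2)}.\tag{6}$$

With $z=\arcsin\sqrt t$,

$$\frac1{\varphi(j^2\pi^2-\varphi^2)}=\frac1{j\pi}\left\{\frac1{\pi/2-z}+\frac1{(j-\frac12)\pi+z}\right\}\frac1{(j+\frac12)\pi-z}.$$

The expression in braces has nonnegative Taylor coefficients in $z$, because $(j-\frac12)\pi\ge\pi/2$. So have the last factor and $\varphi^{2-q}=(\pi/2-z)^{2-q}$. Moreover, $z$ has nonnegative coefficients in $\sqrt t$. Hence all coefficients of (6) in powers of $\sqrt t$ are nonnegative, and so

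$$(i+1)g_{i+1}\ge(i+b)g_i,\qquad i\ge0.$$

As $b\ge1$, this implies $g_{i+1}\ge g_i$. Therefore $(i+1+\lambda)g_{i+1}\ge(i+b+\lambda)g_i$.

For $i\ge0$, the coefficient of $t^i$ in $(1-t)F'-(b+\lambda)F$ is

$$\frac{\Gamma(i+\lambda+1)}{\Gamma(i+1)}\{(i+1+\lambda)g_{i+1}-(i+b+\lambda)g_i\}\ge0.$$

The coefficient of $t^{-1/2}$ is a positive multiple of $g_{1/2}\ge0$. Thus $(1-t)^{b+\lambda}F$ is nondecreasing. Multiplying it by the nondecreasing function $(1-t)^{(\gamma-q)/2}$ gives $W$.

*Case 3: $M$ is not real and $q<2$.* By Table 1, $M=\mathbb{CP}^2$, so $\gamma=1$, $\lambda=1/2$ and $1\le q<2$. Put $\zeta=t/(1-t)$. Then

$$\frac\varphi{\sin\varphi}=J(\zeta):=\int_0^1\Big(\frac{1+\zeta}{1+\zeta-s^2}\Big)^{1/2}ds,\qquad(1-t)g(t)=R(\zeta):=(1+\zeta)^{(q-1)/2}J(\zeta)^{-q}.$$

Let $\operatorname{Im}\zeta>0$ and $\theta=\arg(1+\zeta)$. The integrand of $J$, and hence $J$ itself, has argument in $]-(\pi-\theta)/2,0[$. It follows that $0<\arg R(\zeta)<(q\pi-\theta)/2<\pi$.

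So $R$ is positive on $]0,+\infty[$, extends analytically to $\mathbb C\setminus\,]-\infty,0]$, and preserves the upper half-plane. Such a function has the form

$$R(\zeta)=R_0+R_1\zeta+\int_{]0,\infty[}\frac\zeta{\zeta+s}\,d\omega(s),$$

where $R_0,R_1\ge0$ and $\omega$ is a nonnegative measure with $\int(1+s)^{-1}d\omega(s)<\infty$ (Schilling et al., 2012, Theorem 6.2). Here $R_1=0$, since $R(\zeta)=O(\zeta^{1/2})$ at $+\infty$. We claim that

$$W(t)=\Gamma(1+\lambda)\Big[R_0+\int\Big\{1-\Big(\frac s{s+\zeta}\Big)^{1+\lambda}\Big\}d\omega(s)\Big].\tag{7}$$

The right-hand side is finite, continuous and nondecreasing, so (7) will finish the proof.

Let $I^\lambda G(t)=\Gamma(\lambda)^{-1}\int_0^t(t-v)^{\lambda-1}G(v)\,dv$. Termwise integration gives $I^\lambda F=t^\lambda g$. For $r\le1$, differentiating $\{(t-v)/(1-rv)\}^\lambda$ in $v$ shows that

$$I^\lambda\big[\Gamma(1+\lambda)(1-r\,\cdot)^{-1-\lambda}\big](t)=\frac{t^\lambda}{1-rt}.$$

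Let $\tilde F$ be $(1-t)^{-1-\lambda}$ times the right-hand side of (7). With $r=1-1/s$ we have $s/(s+\zeta)=(1-t)/(1-rt)$. Tonelli's theorem then gives

$$I^\lambda\tilde F(t)=t^\lambda\Big[\frac{R_0}{1-t}+\int\Big\{\frac1{1-t}-\frac1{1-rt}\Big\}d\omega(s)\Big]=t^\lambda g(t).$$

Applying $I^{1/2}$ once more and differentiating, we find $\tilde F=F$. This is (7). ■

The next lemma is a comparison argument of the kind used by Makai (1952).

**Lemma 2.** *Let $\eta>1/2$, $l\ge0$ and $y(\varphi)=(\sin\varphi)^{\eta+1/2}\cos\varphi\,P_l^{(\eta,1/2)}(\cos2\varphi)$. If $w$ is positive and nonincreasing on $]0,\pi/2[$ and $wy$ is integrable, then $\int_0^{\pi/2}wy\,d\varphi>0$.*

**Proof:** By Szegő (1975, formula (4.24.2)), $y''+Qy=0$, where

$$Q(\varphi)=(2l+\eta+\tfrac32)^2-\frac{\eta^2-1/4}{\sin^2\varphi}$$

is strictly increasing. Let $0=z_0<\dots<z_{l+1}=\pi/2$ be the zeros of $y$. The interior zeros are simple, and $y>0$ on $]z_0,z_1[$.

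Fix $1\le j\le l$, and let $S$ be the smaller of $z_j-z_{j-1}$ and $z_{j+1}-z_j$. Put $y_\pm(s)=|y(z_j\pm s)|$. On $]0,S[$,

$$(y_-'y_+-y_-y_+')'=\{Q(z_j+s)-Q(z_j-s)\}y_-y_+>0.$$

Hence $y_-/y_+$ increases strictly from its limit $1$ at $s=0$, and so $y_->y_+$. One of the two functions vanishes at $S$, so $y_+(S)=0$ and $S=z_{j+1}-z_j$. Since $w(z_j-s)\ge w(z_j+s)$, it follows that

$$\int_{z_{j-1}}^{z_j}w|y|>\int_{z_j}^{z_{j+1}}w|y|.$$

Thus $\int wy$ is an alternating sum of strictly decreasing positive terms, starting with a plus sign. ■

To pass from functions to measures we use a domination argument, as do Bilyk, Matzke and Nathe (2024, Section 4). It is valid on every homogeneous $M$.

**Lemma 3.** *Let $p>-d$, and let $\nu$ be a finite signed measure with $\iint|\psi_p(\rho)|\,d|\nu|\,d|\nu|<\infty$. The bounded functions $u_\varepsilon(x)=\nu(B(x,\varepsilon))/\sigma(B(x,\varepsilon))$ have mean $\nu(M)$. As $\varepsilon\to0$, they converge weakly to $\nu$, and $\mathcal E_p(u_\varepsilon)\to\mathcal E_p(\nu)$.*

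**Proof:** Only the last assertion needs proof. We have $\mathcal E_p(u_\varepsilon)=\iint\Psi_\varepsilon\,d\nu\,d\nu$, where $\Psi_\varepsilon(x,y)$ is the average of $\psi_p(\rho)$ over $B(x,\varepsilon)\times B(y,\varepsilon)$. For $p>0$, $\Psi_\varepsilon$ converges uniformly to $\psi_p(\rho)$.

For $p\le0$ it converges off the diagonal, which is a null set for $|\nu|\otimes|\nu|$. Put $\chi=1+|\psi_p|$. If $\rho(x,y)\ge4\varepsilon$, all distances in the average are within a factor 2 of $\rho(x,y)$. Otherwise, for small $\varepsilon$,

$$|\Psi_\varepsilon(x,y)|\le C\varepsilon^{-d}\int_0^{6\varepsilon}\chi(t)t^{d-1}dt\le C\chi(\varepsilon).$$

In both cases $|\Psi_\varepsilon|\le C\chi(\rho)$, and dominated convergence applies. ■

**Proof of Theorem 2:** (a) Put $\eta=\alpha+1+\lambda\ge1$. Apply (4) with $s=i-\frac12$ to the two pairs of parameters $(\alpha+1,\beta+1)$ and $(\eta,\frac12)$, which have the same sum. With $\kappa_l=\Gamma(\alpha+l+2)/\Gamma(\eta+l+1)$, we obtain

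$$\int_0^1t^{i+\lambda}(1-t)^{\alpha+1}P_l^{(\alpha+1,\beta+1)}(2t-1)\,dt=\kappa_l\frac{\Gamma(i+\lambda+1)}{\Gamma(i+1)}\int_0^1t^i(1-t)^\eta P_l^{(\eta,1/2)}(2t-1)\,dt.$$

This is a form of Bateman's fractional integral (see Askey and Fitch, 1969).

Multiply by $g_i$ and sum over $i$. For $l=0$ all terms are nonnegative, and the sum on the left is finite because $p>-d$. Hence $F(t)(1-t)^\eta$ is integrable, and dominated convergence justifies the summation for every $l$. From (5),

$$2k\,c_k=\kappa_l\int_0^1F(t)(1-t)^\eta P_l^{(\eta,1/2)}(2t-1)\,dt=2\kappa_l\int_0^{\pi/2}W(\cos^2\varphi)\,y(\varphi)\,d\varphi,$$

with $y$ as in Lemma 2. Lemmas 1 and 2 give $c_k>0$ for all $k\ge1$. Thus $\mathcal E_p$ is positive.

Now let $\mu\ne\sigma$ be a probability measure of finite energy. The potential of $\sigma$ is constant, so $\mathcal E_p(\mu)-\mathcal E_p(\sigma)=\mathcal E_p(\mu-\sigma)$. The measure $\mu-\sigma$ has a nonzero projection on some $H_k$ with $k\ge1$. The energy of its approximation $u_\varepsilon$ is at least a fixed positive multiple of the squared norm of the projection of $u_\varepsilon$ on $H_k$. Letting $\varepsilon\to0$ in Lemma 3 gives $\mathcal E_p(\mu-\sigma)>0$.

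(b) Near $t=0$, the function $g$ is analytic in $\sqrt t$. Near $t=1$, it is $(1-t)^{p/2-1}$ times an analytic function. Hence, given $L$, we can write

$$t^{-1/2}g(t)=\sum_{j=0}^NA_jt^{j-1/2}+\sum_{j=0}^NB_j(1-t)^{p/2-1+j}+G(t),$$

with $N$ large, $G\in C^L([0,1])$ and $A_0=(\pi/2)^{p-1}>0$. We insert this in (5) and let $l\to\infty$.

By (4), a term $t^s$ contributes $O(l^{-2s-\beta-3})$, and the term $A_0t^{-1/2}$ contributes $(-1)^l\{c+o(1)\}l^{-\beta-2}$. Exchanging $t$ and $1-t$, a term $(1-t)^s$ contributes $O(l^{-2s-\alpha-3})$. The second sum therefore contributes $O(l^{-p-\alpha-1})$, which is $o(l^{-\beta-2})$ because $p>1-\alpha+\beta$.

By Jackson's theorem, $G$ is uniformly within $O(l^{-L})$ of a polynomial of degree less than $l$. The weighted $L_2$ norms of the Jacobi polynomials are bounded, so by orthogonality $G$ contributes $O(l^{-L})$. Taking $L>\beta+2$, we conclude that

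$$2k\,c_k=(-1)^{k-1}\{c+o(1)\}k^{-\beta-2}.$$

Thus $c_k<0$ for all large even $k$. For such $k$ and a nonzero $u\in H_k$ we have $\mathcal E_p(u)<0$. For small $\varepsilon>0$, the density $1+\varepsilon u$ has smaller energy than $\sigma$. ■

Two more lemmas are needed for Theorems 3 and 4.

**Lemma 4.** *If $\mathcal E_p$ is nonnegative for some $p>0$, then $\mathcal E_{p'}$ is positive for $0\le p'<p$.*

**Proof:** By Lemma 3, $\rho^p$ is of negative type. By the theorem of Schoenberg (1938), $e^{-s\rho^p}$ is then positive definite for all $s>0$. So, for $u\ne0$ with mean zero,

$$G(s)=\iint e^{-s\rho(x,y)^p}u(x)u(y)\,d\sigma(x)d\sigma(y)\ge0.$$

For large $s$ we have $G(s)>0$, since the normalised kernels form an approximate identity. Now use

$$t^{p'}=c\int_0^\infty(1-e^{-st^p})s^{-1-p'/p}ds\quad(0<p'<p),\qquad-p\log t=\int_0^\infty(e^{-st^p}-e^{-s})\frac{ds}s.$$

For fixed $t$ each integrand has constant sign, so Fubini's theorem applies. It gives $\mathcal E_{p'}(u)=c\int_0^\infty G(s)s^{-1-p'/p}ds>0$. ■

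Write $\mathcal E_p(\nu_1,\nu_2)$ for the bilinear form associated with $\mathcal E_p$. If $\mathcal E_p$ is nonnegative, Lemma 3 yields

$$\mathcal E_p(\nu_1,\nu_2)^2\le\mathcal E_p(\nu_1)\,\mathcal E_p(\nu_2)\tag{8}$$

whenever $\nu_1$ and $\nu_2$ have mass zero and $|\nu_1|+|\nu_2|$ has finite energy. We shall contradict (8) with measures of the following kind.

Let $\Phi$ be a smooth embedding into $M$ of a closed Euclidean ball $B$, whose image has diameter less than the injectivity radius. Let $\mu$ be a probability measure on the concentric ball $\frac12B$, let $e$ be a unit vector, and let $\mu_\delta$ be the translate of $\mu$ by $\delta e$. Put

$$\Delta^1\mu=\Phi_*(\mu_\delta-\mu),\qquad\Delta^2\mu=\Phi_*(\mu_\delta+\mu_{-\delta}-2\mu).$$

**Lemma 5.** *Suppose that $\mu$ gives mass at most $Ar^s$ to every ball of radius $r$, where $s>0$. If $j\in\{1,2\}$, $p\ge0$ and $s+p\le2j$, then for small $\delta>0$*

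$$|\mathcal E_p(\Delta^j\mu)|\le CA\,\delta^{s+p}\log(1/\delta),$$

*where $C$ does not depend on $\mu$, $A$ or $\delta$.*

**Proof:** Let $G(z,z')$ be $-\rho^p/p$, or $-\log\rho$ if $p=0$, evaluated at $(\Phi(z),\Phi(z'))$. The energy is the integral against $\mu\otimes\mu$ of the difference of order $j$ of $G$ in each variable.

The function $\rho(\Phi(z),\Phi(z'))^2$ is smooth and comparable to $r^2$, where $r=|z-z'|$, and its gradient is $O(r)$. The derivatives of $G$ of order $2j$ are therefore $O(r^{p-2j})$. So the integrand is $O(\delta^{2j}r^{p-2j})$ for $r\ge4\delta$. This region splits into $O(\log(1/\delta))$ dyadic ranges of $r$, each contributing at most $CA\delta^{s+p}$.

For $r<4\delta$ we bound the terms of the difference separately. In each term the two arguments are within $6\delta$ of each other. The mass bound gives a contribution of at most $CA\delta^{s+p}$ if $p>0$. Summing over dyadic shells about the singularity, it gives at most $CA\delta^s\log(1/\delta)$ if $p=0$. ■

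**Proof of Theorem 3:** If (E) holds for a regular kernel, $\mathcal E_0$ is nonnegative by Theorem 1 and Lemma 4. Fix $x\in M$, and let $S_x$ be the set of points joined to $x$ by at least two minimising geodesics. We first show that $S_x$ has Hausdorff dimension at most 2.

Cover $M\setminus\{x\}$ by countably many sets $\Phi(\frac12B)$, with $B\subset\mathbb R^d$ and $x\notin\Phi(B)$. For a coordinate vector $e$ and a rational $c_0>0$, consider the points $z\in\frac12B$ at which two minimising geodesics from $x$ arrive with unit velocities $w,w'$ satisfying

$$\langle w-w',d\Phi_z(e)\rangle\ge c_0.$$

These countably many sets are compact, and their images cover $S_x$. If $\dim S_x>2$, one of them has dimension greater than 2. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it carries a probability measure $\mu$ that satisfies the mass bound of Lemma 5 for some $s\in\,]2,3[$.

For any minimising geodesic from $x$ arriving at $\Phi(z)$ with velocity $w$, we have, uniformly,

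$$\rho(x,\Phi(z\pm\delta e))\le\rho(x,\Phi(z))\pm\delta\langle w,d\Phi_z(e)\rangle+C\delta^2.$$

To see this, apply the triangle inequality through the point of the geodesic at a fixed small distance from its end. The distance from that point is smooth near $\Phi(z)$.

We use this bound with $w'$ for the plus sign and with $w$ for the minus sign. By the concavity of the logarithm, the second difference of $-\log\rho(x,\Phi(\cdot))$ is at least $c\delta$ on the support of $\mu$, for small $\delta$.

Let $\nu_1$ be the uniform distribution on $B(x,\delta^2)$ minus $\sigma$, and let $\nu_2=\Delta^2\mu$. Moving $x$ by at most $\delta^2$ changes the second difference by $O(\delta^2)$, and the potential of $\sigma$ is constant. Hence $\mathcal E_0(\nu_1,\nu_2)\ge c\delta$. Also $\mathcal E_0(\nu_1)\le C\log(1/\delta)$. Now (8) and Lemma 5 give

$$\delta^2\le C\delta^s\log^2(1/\delta),$$

which is false for small $\delta$. Thus $\dim S_x\le2$.

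Let $\phi:S^k\to M$ be smooth, with $1\le k\le d-3$, and let $\mathcal G$ be the identity component of the isometry group. The map $(\tau,z)\mapsto\tau\phi(z)$ from $\mathcal G\times S^k$ to $M$ is a submersion. The preimage of $S_x$ therefore has dimension at most $\dim\mathcal G+k-d+2<\dim\mathcal G$, and its projection to $\mathcal G$ omits some $\tau$.

The map $\tau\phi$ is homotopic to $\phi$ and avoids $S_x$. On $M\setminus S_x$ the unique minimising geodesic from $x$ depends continuously on its endpoint. Contracting along these geodesics shows that $\tau\phi$ is null-homotopic. Hence $\pi_k(M)=0$.

If $d\ge5$, then $d-3\ge\lfloor d/2\rfloor$. By the Hurewicz theorem and Poincaré duality, $M$ is a simply connected homology sphere, and so a homotopy sphere. ■

**Proof of Theorem 4:** By Theorem 1 it suffices to determine the sign of $\mathcal E_p$. We use the following standard facts on compact symmetric spaces (Helgason, 1978; Wolf, 2011, Chapter 8).

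- A space of rank $r$ contains a totally geodesic flat $r$-dimensional torus through each point.
- The spaces of rank one are the round spheres and the spaces in Table 1.
- A space of higher rank with $d\le3$ is a flat torus, or a quotient of $S^2\times\mathbb R$ by a discrete subgroup of $\{\pm I\}\times\mathbb R$.
- A simply connected space of higher rank with $d=4$ is a product of two round two-spheres.

*Step 1: rank one.* On a sphere, $\rho(x,y)$ is proportional to the squared $L_2$ distance between the indicators of the hemispheres centred at $x$ and $y$. So $\mathcal E_1$ is nonnegative. It vanishes on even functions with mean zero, because $\rho(x,y)+\rho(x,-y)$ is constant. By Lemma 4, $\mathcal E_p$ is positive for $0\le p<1$ and is not nonnegative for $p>1$. This gives (i).

The projective spaces are settled by Theorem 2. Indeed $p_*=1/2$ for $\mathbb{RP}^2$, $p_*=0$ for $\mathbb{RP}^3$ and $\mathbb{CP}^2$, and $p_*<0$ otherwise.

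*Step 2: two-dimensional tori with $p=0$.* Let $M=\mathbb R^2/\Lambda$. Let $\mathcal C$ be the Voronoi cell of the origin, and let $z(\theta)$ be its boundary point in the direction $\theta$. For $\xi\ne0$ in $2\pi$ times the dual lattice, put $v(z)=1-\cos(\xi\cdot z)$, whose Laplacian is $|\xi|^2\cos(\xi\cdot z)$. Integrating by parts on the torus and passing to polar coordinates,

$$|\xi|^2\int_{\mathcal C}\psi_0(|z|)\cos(\xi\cdot z)\,dz=\int_{\mathcal C}\frac{z\cdot\nabla v(z)}{|z|^2}\,dz=\int_0^{2\pi}v(z(\theta))\,d\theta.$$

This is positive, since $v\geq0$ vanishes only on a discrete family of parallel lines. All nonconstant Fourier coefficients of the kernel are thus positive, and so is $\mathcal E_0$.

*Step 3: reduction of the remaining cases.* By Lemma 4, it remains to prove two statements:

- $\mathcal E_p$ is not nonnegative on a two-dimensional torus when $0<p<1$;
- $\mathcal E_0$ is not nonnegative when $M$ has rank $r\ge2$ and $d\ge3$.

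Suppose that $\mathcal E_0$ is nonnegative and $d\ge5$, so that $M$ is a homotopy sphere by Theorem 3. By Smith's theorem, the fixed set of an involution of $M$ has the mod 2 homology of a sphere (Bredon, 1972, Chapter III). The geodesic symmetry at $x$ has $x$ as an isolated fixed point, so it has exactly two fixed points. It also fixes $2^r$ points of a maximal flat torus through $x$. Hence $r=1$.

By Theorem 3 and the facts listed above, we are left with flat tori of dimension 2 or 3, the quotients of $S^2\times\mathbb R$, and $S^2\times S^2$.

*Step 4: a local form of the distance.* In each of these spaces with $d\ge3$, we find an immersion $\Phi(z,t)$, defined for $z\in\mathbb R^2$ and small $t\in\mathbb R$, and vectors $v\neq0$ and $w_0$ in $\mathbb R^2$ with $|w_0|=|w_0-v|$, such that

$$\rho(\Phi(z,0),\Phi(z+w,t))=\min(|w|,|w-v|)+O(t^2)\tag{9}$$

uniformly for $w$ near $w_0$.

For a three-dimensional torus, take $w_0$ in the interior of a facet of the Voronoi cell, and let $v$ be the corresponding lattice vector. Let $z$ range over a plane through $0$, $v$ and $w_0$, and let $t$ be the normal coordinate. The same construction gives (9), with $t=0$, on a two-dimensional torus.

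For a quotient of $S^2\times\mathbb R$, with $S^2$ of radius one, let $\Phi(z,t)$ be the image of

$$\big((\cos t\cos z_1,\cos t\sin z_1,\sin t),\,z_2\big).$$

The vectors $\ell$ with $\Phi(\ell,0)=\Phi(0,0)$ form a lattice $\Lambda\subset\pi\mathbb Z\times\mathbb R$ that contains $(2\pi,0)$. The left-hand side of (9) equals

$$\min_{\ell\in\Lambda}\big\{\arccos^2\big(\cos t\cos(w_1-\ell_1)\big)+(w_2-\ell_2)^2\big\}^{1/2}.$$

This is $\operatorname{dist}(w,\Lambda)+O(t^2)$ when $w_1$ stays away from $\pi\mathbb Z$. The Voronoi cell of $\Lambda$ has an edge that is not vertical. Choosing $w_0$ in its interior, with first coordinate outside $\pi\mathbb Z$, gives (9). Finally, $S^2\times S^2$ contains a distance-preserving copy of $S^2\times S^1$, to which this construction applies.

*Step 5: the contradiction.* Let $e=v/|v|$, and let $e^\perp$ be a unit vector orthogonal to it. Write $w_0=v/2+b\,e^\perp$. For $w=w_0+\xi e+se^\perp$ with $\xi$ and $s$ small, the minimum in (9) is $\{(|v|/2-|\xi|)^2+(b+s)^2\}^{1/2}$. Applying $\psi_p$ to (9) therefore gives

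$$G_0(s)+G_1(s)|\xi|+O(\xi^2+t^2),\qquad G_1(s)\ge c>0.$$

Fix a small $r_0>0$. Let $\mu_1$ be uniform on the segment $\{(se^\perp,0):|s|\le r_0\}$, and let $\mu_2$ be uniform on $\{(w_0+se^\perp,t):|s|\le r_0,\ 0\le t\le\tau\}$. Put $\nu_i=\Delta^1\mu_i$, with differences taken in the direction $e$. In $\mathcal E_p(\nu_1,\nu_2)$ the terms $G_0$ cancel, and we get

$$\mathcal E_p(\nu_1,\nu_2)\le-2c\delta+C(\delta^2+\tau^2).$$

If $d\ge3$ and $p=0$, take $\tau=\delta^{2/3}$. Lemma 5 applies to $\mu_1$ with exponent 1, and to $\mu_2$ with exponent 2 and $A=C/\tau$. Inequality (8) would give

$$\delta^2\le C\delta^{7/3}\log^2(1/\delta).$$

On a two-dimensional torus with $0<p<1$, take $\tau=0$ and exponent 1 for both measures. Inequality (8) would give

$$\delta^2\le C\delta^{2+2p}\log^2(1/\delta).$$

Both inequalities are false for small $\delta$, which completes the proof. ■
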